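\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\argmin}{\mathop{\arg\!\min}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE\bf A Short Convergence Proof for the Accelerated Cubic Newton Method under Statistical Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agafonov et al.\ (2021) bounded the communication complexity of an accelerated cubic Newton method in which the master node uses its own Hessian in place of the global one. Their proof invokes the analysis of Ghadimi, Liu and Zhang, which measures the progress of a step by the norm of the new gradient and separates two regimes. We give a short self-contained proof for the same algorithm, with the same parameters and assumptions. It rests on one inequality, obtained by completing a square, in which the Hessian mismatch and the Taylor remainder simply add. No gradient-norm bounds, regimes or conjugate functions are needed. One constant in the rate is preserved and the other is halved.
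\end{abstract}

\section{Introduction}

When a learning problem is spread over many machines, communication is often the dominant cost. If all machines draw their data from one distribution, their losses have nearly the same curvature. A master node can then take Newton-type steps while the network exchanges only vectors.

The problem to be solved in this setting is
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}F(x):=\frac1m\sum_{k=1}^m f_k(x),
\end{equation}
where node $k$ holds $f_k$, the function $F$ is convex with $L$-Lipschitz Hessian, and the local Hessians are within $\beta$ of $\nabla^2F$. Agafonov et al.~\cite{source} proposed a method for \eqref{eq:problem} whose error after $t$ iterations is at most
\begin{equation}\label{eq:oldrate}
\frac{98LR^3}{t^3}+\frac{48\beta R^2}{t^2},
\end{equation}
where $R$ is the initial distance to a solution. For $\mu$-strongly convex $F$ they restart the method and obtain the communication and oracle complexity
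\begin{equation}\label{eq:oldcomplexity}
O\left(\sqrt{\frac\beta\mu}\log\frac{\Delta}{\varepsilon}+\left(\frac{LR_0}{\mu}\right)^{1/3}\right),
\end{equation}
where $\Delta$ is the initial error, $\varepsilon$ the target error, and $R_0\ge R$. These two statements, Theorems 1 and 2 of \cite{source}, are its main result. Our question is how little is needed to prove them. We first recall the existing arguments.

\subsubsection{Estimate sequences with inexact Hessians}
In \cite{source}, the bound \eqref{eq:oldrate} is deduced from Theorem 11 of Ghadimi, Liu and Zhang \cite{glz}, who extended Nesterov's acceleration \cite{nesterov} of the cubic Newton method \cite{np} to inexact Hessians. That theorem rests on five lemmas. The central one shows that a step from $w$ to $x$, with $g=\nabla F(x)$, satisfies
\begin{equation}\label{eq:tworegimes}
\la g,w-x\ra\ge c\,\min\left\{\frac{\|g\|^2}{\beta},\frac{\|g\|^{3/2}}{\sqrt L}\right\}
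\end{equation}
for a numerical constant $c>0$. To get there, one solves a quadratic inequality to bound the step length from below by a function of $\|g\|$, and then distinguishes small gradients from large ones. The induction removes $\|g\|$ again, by means of the conjugates of powers of the norm. Later works \cite{tensor,qn,advancing} extend this estimate-sequence analysis to tensor, quasi-Newton and stochastic methods.

\subsubsection{Other accelerated methods}
Chen et al.~\cite{aine} replace $t^{-3}$ by the optimal $t^{-7/2}$ with a different method, which Sokolov et al.~\cite{sokolov} apply to \eqref{eq:problem}. Its analysis uses the damped Monteiro--Svaiter scheme of \cite{carmon}, divides the run into epochs, and counts three kinds of iterations. Damping is also used in \cite{contracting}, on bounded domains. Doikov \cite{doikov} obtains the rate $t^{-3}$ for a momentum Newton method with one linear solve per iteration and parameters that depend on $R$. Kovalev et al.~\cite{sliding} attain the communication lower bound of \cite{as} by solving a proximal problem at the master. Their oracle complexity depends on a Lipschitz constant of the gradient, which does not occur in \eqref{eq:oldcomplexity}.

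\subsection{Our contribution}
We prove both theorems of \cite{source} for the algorithms given there. In place of \eqref{eq:tworegimes} we use the fact that, for every point $v$,
\begin{equation}\label{eq:idea}
\la g,x-v\ra\le\tfrac32\beta\|v-w\|^2+\tfrac5{12}L\|v-w\|^3 .
\end{equation}
The right-hand side is a quadratic plus a cubic. So is the growth of the estimate function around its minimizer. The induction therefore reduces to comparing two pairs of coefficients.

Optimizing \eqref{eq:idea} over $v$ would give a bound of type \eqref{eq:tworegimes}. It is this dualization that turns a sum into a minimum and creates the two regimes. We observe that \eqref{eq:idea} can be both proved and used directly, so the passage to gradient norms and back can be omitted. Table~\ref{tab:comp} shows what is removed from the argument of \cite{glz}, the simplest earlier proof known to us.

The remaining ingredients are not new. The estimate-sequence invariant and the convexity inequality for $\|\cdot\|^3$ are Nesterov's \cite{nesterov}, and the restart argument follows \cite{nesterov,glz,source}. Reading a Newton step as a proximal step with relative error comes from \cite{ss,ms}; for inexact cubic steps see \cite[Lemma 3.1]{aine} and the proof of \cite[Lemma 8]{glz}. Our choice of $v$ is the usual comparison point of first-order acceleration \cite{tseng}. A related primal treatment of high-order methods, with exact derivatives and a prox-function of a single order, is due to Song, Jiang and Ma \cite{song}.

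\begin{table}[ht]
\caption{Ingredients of the two proofs of the rate}\label{tab:comp}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & In \cite{glz} & Here\\
\hline
Residual of the cubic step & Lemma 8 & \eqref{eq:residual}\\
Lower bound on the step length & Lemma 8 & not needed\\
Small and large gradients & Lemma 8 & not needed\\
Conjugate functions & Lemma 9 & not needed\\
Growth of the estimate function & Lemma 7 & \eqref{eq:growth}\\
Induction & Lemma 10 & \eqref{eq:induction}\\
Evaluation at the solution & Lemma 6 & \eqref{eq:upper}, \eqref{eq:first}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Finite-Sum Problem under Statistical Similarity}

This section fixes the assumptions and records two standard inequalities. Norms are Euclidean for vectors and spectral for matrices. Node $1$ is the master, and it obtains $\nabla F$ at one point in one communication round.

\subsection{Assumptions}
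\begin{assumption}\label{as:main}
The functions $f_k$ are twice differentiable. The function $F$ is convex and has a minimizer $x^*$. For some $L>0$, $\beta\ge0$ and all $x,y\in\RR^d$,
\begin{align}
\|\nabla^2F(x)-\nabla^2F(y)\|&\le L\|x-y\|,\label{eq:lip}\\
\|\nabla^2F(x)-\nabla^2f_1(x)\|&\le\beta.\label{eq:sim}
\end{align}
\end{assumption}
We write $F^*=F(x^*)$ and denote the tangent plane at $x$ by
\[
\ell_x(v)=F(x)+\la\nabla F(x),v-x\ra .
\]
By convexity, $\ell_x\le F$.

\subsection{Two standard inequalities}
Integrating $\nabla^2F$ along the segment from $w$ to $x$ and using \eqref{eq:lip} and \eqref{eq:sim} gives
\begin{multline}\label{eq:taylor}
\|\nabla F(x)-\nabla F(w)-\nabla^2f_1(w)(x-w)\|\\
\le\beta\|x-w\|+\tfrac L2\|x-w\|^2 .
\end{multline}
The second inequality is \cite[Lemma 4]{nesterov}: for $a,b\in\RR^d$,
\begin{equation}\label{eq:cube}
\|b\|^3\ge\|a\|^3+3\|a\|\la a,b-a\ra+\tfrac12\|b-a\|^3 .
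\end{equation}
To check it, note that $\|z\|^3$ has gradient $3\|z\|z$, and that
\begin{multline*}
2\big\la\|z\|z-\|a\|a,\,z-a\big\ra\\
=(\|z\|+\|a\|)\big(\|z-a\|^2+(\|z\|-\|a\|)^2\big)
\end{multline*}
is at least $\|z-a\|^3$. Put $z=a+\tau(b-a)$, multiply by $3/(2\tau)$, and integrate over $\tau\in(0,1]$.

\section{Proving the Complexity Bound from One Inequality}

We first treat convex $F$ and then add restarts. The cubic step of \cite{source} maps a point $w$ to
\begin{multline*}
w^+=w+\argmin_{h\in\RR^d}\Big\{\la\nabla F(w),h\ra\\
+\tfrac12\la(\nabla^2f_1(w)+3\beta I)h,h\ra+\tfrac{4L}6\|h\|^3\Big\}.
\end{multline*}
The matrix here is positive semidefinite by \eqref{eq:sim}, so the minimizer exists and is unique. Put
\[
\alpha_t=\frac3{t+3},\qquad B_t=\frac{t(t+1)(t+2)}6,
\]
so that $B_1=1$ and $B_t=(1-\alpha_t)B_{t+1}$. Algorithm~\ref{alg:main} is Algorithm~1 of \cite{source}, whose $A_t$ equals $1/B_{t+1}$. Each iteration needs one Hessian of $f_1$ and at most two gradients of $F$, hence at most two rounds. Values of $F$ only shift $\psi_t$ by a constant and need not be computed.

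\begin{algorithm}[ht]
\caption{Accelerated Cubic Newton \cite{source}}\label{alg:main}
\textbf{Input:} $x_0$, $L$, $\beta$. Set $x_1=x_0^+$ and
\[
\psi_1(y)=F(x_1)+8\beta\|y-x_0\|^2+16L\|y-x_0\|^3 .
\]
\textbf{For} $t=1,2,\dots$ set
\begin{align*}
y_t&=\argmin\nolimits_y\psi_t(y),\\
w_t&=(1-\alpha_t)x_t+\alpha_ty_t,\qquad x_{t+1}=w_t^+,\\
\psi_{t+1}(y)&=\psi_t(y)+4\beta\|y-x_0\|^2+\alpha_tB_{t+1}\ell_{x_{t+1}}(y).
\end{align*}
\end{algorithm}

The following lemma is \eqref{eq:idea}, written in terms of the tangent plane.

\begin{lemma}\label{lem:key}
Let $\omega(\rho)=\frac32\beta\rho^2+\frac5{12}L\rho^3$. Under Assumption~\ref{as:main}, for all $v,w\in\RR^d$,
\[
F(w^+)\le\ell_{w^+}(v)+\omega(\|v-w\|).
\]
\end{lemma}

\begin{proof}
Let $x=w^+$. Name the sides of the triangle $r=\|x-w\|$, $q=\|x-v\|$, $\rho=\|v-w\|$, and put $\lambda=3\beta+2Lr$. The optimality condition of the step is
\[
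\nabla F(w)+\nabla^2f_1(w)(x-w)=-\lambda(x-w),
\]
so \eqref{eq:taylor} becomes
\begin{equation}\label{eq:residual}
\|\nabla F(x)+\lambda(x-w)\|\le\beta r+\tfrac L2r^2\le\tfrac13\lambda r .
\end{equation}
By the Cauchy--Schwarz inequality and the law of cosines,
\begin{align}
\la\nabla F(x),x-v\ra&\le\tfrac13\lambda rq-\lambda\la x-w,x-v\ra\notag\\
&=\tfrac\lambda2\big(\rho^2-r^2-q^2+\tfrac23rq\big).\label{eq:cosines}
\end{align}
Since $\frac23rq\le q^2+\frac19r^2$, this is at most
\[
\big(\tfrac32\beta+Lr\big)\big(\rho^2-\tfrac89r^2\big)\le\tfrac32\beta\rho^2+L\big(r\rho^2-\tfrac89r^3\big).
\]
Over $r\ge0$, the last bracket is largest at $r^2=\frac38\rho^2$, where it equals $\rho^3/\sqrt6\le\frac5{12}\rho^3$.
\end{proof}

We can now prove \eqref{eq:oldrate}, with $24$ in place of $48$.

\begin{theorem}\label{th:convex}
Let Assumption~\ref{as:main} hold and let $R=\|x_0-x^*\|$. For every $t\ge1$, Algorithm~\ref{alg:main} satisfies
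\begin{equation}\label{eq:rate}
F(x_t)-F^*\le\frac{98LR^3}{t^3}+\frac{24\beta R^2}{t^2}.
\end{equation}
\end{theorem}

\begin{proof}
The function $\psi_t(y)$ is an affine function plus $4\beta(t+1)\|y-x_0\|^2+16L\|y-x_0\|^3$, and $\nabla\psi_t(y_t)=0$. With $\delta=\|y-y_t\|$, inequality \eqref{eq:cube} therefore gives
\begin{equation}\label{eq:growth}
\begin{aligned}
\psi_t(y)-\psi_t(y_t)&\ge4\beta(t+1)\delta^2+8L\delta^3\\
&\ge B_{t+1}\,\omega(\alpha_t\delta).
\end{aligned}
\end{equation}
The second line holds term by term, because $B_{t+1}\alpha_t^2\le\frac32(t+1)$ and $B_{t+1}\alpha_t^3\le\frac92$.

We claim that $\min\psi_t\ge B_tF(x_t)$. For $t=1$ this is an equality. Assume it for $t$ and write $\ell=\ell_{x_{t+1}}$, so that $\psi_t(y_t)\ge B_t\ell(x_t)$. Given any $y$, put $v=(1-\alpha_t)x_t+\alpha_ty$. Then $\|v-w_t\|=\alpha_t\delta$, and \eqref{eq:growth} and Lemma~\ref{lem:key} give
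\begin{align}
\psi_{t+1}(y)&\ge B_t\ell(x_t)+B_{t+1}\omega(\alpha_t\delta)+\alpha_tB_{t+1}\ell(y)\notag\\
&=B_{t+1}\big(\ell(v)+\omega(\|v-w_t\|)\big)\notag\\
&\ge B_{t+1}F(x_{t+1}).\label{eq:induction}
\end{align}
This proves the claim.

The tangent planes in $\psi_t$ lie below $F$ and have total weight $B_t-1$. Hence $B_tF(x_t)\le\psi_t(x^*)$ yields
\begin{multline}\label{eq:upper}
B_t\big(F(x_t)-F^*\big)\\
\le F(x_1)-F^*+4\beta(t+1)R^2+16LR^3 .
\end{multline}
Lemma~\ref{lem:key} with $w=x_0$ and $v=x^*$ gives $F(x_1)-F^*\le\omega(R)$. This already proves \eqref{eq:rate} with $98.5$ in place of $98$.

To reach $98$ we estimate the first step by the trapezoid rule. Keep $w=x_0$ and $v=x^*$, and let $u=x_1-x^*$, so that $q=\|u\|$. The left side of \eqref{eq:cosines} is now nonnegative, and $\frac23rq\le r^2+\frac19q^2$. Thus $q^2\le\frac98R^2$ (if $\lambda=0$, then $r=0$ and $q=R$), and so $q^3\le\frac32R^3$. The function $p(\tau)=\la\nabla F(x^*+\tau u),u\ra$ has an $Lq^3$-Lipschitz derivative, so on $[0,1]$ it exceeds its chord by at most $\frac12Lq^3\tau(1-\tau)$. Also $p(0)=0$, and $p(1)\le\omega(R)$ by the lemma. Therefore
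\begin{equation}\label{eq:first}
\begin{aligned}
F(x_1)-F^*=\int_0^1p(\tau)\,d\tau&\le\tfrac12\omega(R)+\tfrac1{12}Lq^3\\
&\le\tfrac34\beta R^2+\tfrac13LR^3 .
\end{aligned}
\end{equation}
The right side of \eqref{eq:upper} is thus at most $4\beta(t+2)R^2+\frac{49}3LR^3$. Division by $B_t$ gives \eqref{eq:rate}.
\end{proof}

For strongly convex $F$ the method is restarted as in Algorithm~\ref{alg:restart}. The schedule is that of \cite{source}, rounded up to integers.

\begin{algorithm}[ht]
\caption{Restarted Accelerated Cubic Newton \cite{source}}\label{alg:restart}
\textbf{Input:} $z_0$, $L$, $\beta$, $\mu$, and $R_0>0$ with $\|z_0-x^*\|\le R_0$.

\textbf{For} $s=1,2,\dots$ put $R_{s-1}=2^{1-s}R_0$ and
\[
t_s=\left\lceil\max\left\{2\Big(\frac{196LR_{s-1}}\mu\Big)^{1/3},\,4\Big(\frac{24\beta}\mu\Big)^{1/2}\right\}\right\rceil,
\]
run Algorithm~\ref{alg:main} from $x_0=z_{s-1}$, and set $z_s=x_{t_s}$.
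\end{algorithm}

\begin{theorem}\label{th:strong}
Let Assumption~\ref{as:main} hold, let $F$ be $\mu$-strongly convex, and let $\Delta=F(z_0)-F^*$. Algorithm~\ref{alg:restart} satisfies
\begin{align}
\|z_s-x^*\|&\le R_02^{-s}&&(s\ge0),\label{eq:dist}\\
F(z_s)-F^*&\le\mu R_0^2\,2^{-2s-1}&&(s\ge1).\label{eq:value}
\end{align}
For $0<\varepsilon<\Delta$, it reaches error $\varepsilon$ within
\begin{equation}\label{eq:count}
\left(1+20\sqrt{\frac\beta\mu}\right)\left\lceil\log_4\frac\Delta\varepsilon\right\rceil+60\left(\frac{LR_0}\mu\right)^{1/3}
\end{equation}
iterations. Each iteration uses one local Hessian and at most two gradients of $F$ and two communication rounds.
\end{theorem}

\begin{proof}
Let $D_s=\|z_s-x^*\|$, and suppose that $D_{s-1}\le R_{s-1}$, as is true for $s=1$. By the choice of $t_s$, each term of \eqref{eq:rate} is at most $\mu D_{s-1}^2/16$. Together with strong convexity this gives
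\[
\tfrac\mu2D_s^2\le F(z_s)-F^*\le\tfrac\mu8D_{s-1}^2 .
\]
So $D_s\le D_{s-1}/2\le R_s$, and \eqref{eq:dist} follows by induction. For $s\ge1$ we also get $F(z_s)-F^*\le4^{-s}\frac\mu2D_0^2$. This implies \eqref{eq:value}. Since $\frac\mu2D_0^2\le\Delta$, it also shows that $S=\lceil\log_4(\Delta/\varepsilon)\rceil$ runs suffice. Finally,
\[
t_s\le1+20\sqrt{\beta/\mu}+12\,(LR_0/\mu)^{1/3}\,2^{-(s-1)/3}.
\]
Summing over $s\le S$ gives \eqref{eq:count}, because $\sum_{j\ge0}2^{-j/3}<5$.
\end{proof}

Let us compare these statements with those of \cite{source}. The bound \eqref{eq:count} is \eqref{eq:oldcomplexity} with explicit constants and with the cost of rounding, the summand $1$, made visible. That summand is absorbed whenever $\beta\ge\mu/384$, which is exactly when the unrounded schedule prescribes at least one iteration in every run. It cannot be dropped for all $\beta$. Indeed, take $d=1$, $f_k=F=\mu x^2/2$, $\beta=0$, and $L$ so small that every $t_s$ equals $1$. Then $w^+=0$ only if $w=0$, so the number of iterations is unbounded as $\varepsilon\to0$. Likewise, \eqref{eq:value} has to start at $s=1$, as $F=\mu x^2$ with $R_0=|z_0|$ shows.

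The constants in \eqref{eq:rate} also settle two details of the argument in \cite{source}. First, with the constant $48$ the restart schedule yields only $D_s^2\le\frac38D_{s-1}^2$, while $24$ gives the required factor $\frac14$. Second, the initial step in \cite{glz} has cubic parameter $L$, whereas in \cite{source} it has parameter $4L$. Estimate \eqref{eq:first} shows that the constant $98$ survives this change.

\section{Application to Stochastic Optimization}

In \cite{source}, problem \eqref{eq:problem} is a regularized average of $N$ samples of an $L_0$-Lipschitz objective $\boldsymbol F(x)=\mathbb E_\xi f(x,\xi)$. The optimization method enters that application only through \eqref{eq:dist}. Since $t_s\le t_1$, at least $\lfloor T/(2t_1)\rfloor$ runs are completed within $T$ rounds. The latest restart point $x^T$ therefore satisfies
\begin{multline*}
\boldsymbol F(x^T)-\min\boldsymbol F\\
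\le2L_0R_0\,2^{-T/(2t_1)}+\big(\boldsymbol F(x^*)-\min\boldsymbol F\big).
\end{multline*}
The last term is the statistical error of the sample minimizer and does not depend on the algorithm.

Up to logarithms and problem constants, the scalings used in \cite{source} are $\mu\simeq N^{-1/2}$ and $\beta\simeq(m/N)^{1/2}$. We do not rederive these statistical estimates. Under them, $t_1\lesssim\max\{N^{1/6},m^{1/4}\}$. This recovers the conclusion of \cite{source} that about $N^{1/6}$ rounds suffice with up to $N^{2/3}$ workers.

\end{document}
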